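# The Oracle Complexity of Locating Multiple Change Points in a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change point methods that reach the data only by fitting models to subsets of times and scanning log-likelihood ratios, as the method of Wu, Gundimeda, Mou and Quinn (2024) does. We ask how accurate $q$ adaptive calls of this kind can be. The setting is a $d$-dimensional mean in independent standard Gaussian noise, with at most $K$ changes, known minimum spacing, and jumps of comparable size whose scale is known and at most of the order of the noise. When $q$ is at least logarithmic, we find the detection threshold up to logarithmic factors. Above it by such a factor, the optimal localization error is, up to constants, $1+\min(K,d)/q$ times the error attainable with unlimited calls. An optimal method fits random mixtures of distant epochs. For methods that fit only contiguous windows, the factor is instead $1+d/q$, when $q\le K/80$ and the signal is correspondingly strong.

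## 1 INTRODUCTION

In many applications of change point detection, fitting a model is the expensive step. General-purpose methods therefore delegate fitting to an oracle and try to call it rarely. Wu et al. (2024) fit sliding windows, refit on clusters of windows, and discard the fits that mix epochs. They then locate each change by scanning the likelihood ratio of two frozen models. Their Theorem 1 gives error $O(\log(1/\beta))$ with probability $1-\beta$, provided that good models for both sides are available and their log-ratio is bounded.

Three questions remain: 1. How many oracle calls does this accuracy cost when there are many changes? 2. What accuracy is possible with fewer calls? 3. Are windows the right sets to fit?

**Our Contribution:** We answer these questions for the Gaussian location family. It plays the role that quadratics play in black-box optimization, since a guarantee claimed for arbitrary model classes must also hold here.

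Let $T$ be the length, $\Delta$ the minimum spacing, and $\kappa\le1$ the minimum jump. Put
$$n=\lfloor T/\Delta\rfloor,\qquad \rho=\Delta\kappa^2,\qquad \iota=\frac{\kappa^2\rho}{\rho+d},\qquad D(N)=1+\frac{\min(N,d)}q .$$
In particular $D(\infty)=1+d/q$. For known class parameters and jumps within a constant ratio of each other, we prove the following.

**(A) Detection:** Counting the changes requires $\Delta\iota\gtrsim D(n)$ for every $q$. Up to logarithmic factors this also suffices, once $q$ is at least logarithmic.

**(B) Localization:** Under that sufficient condition, the optimal error at confidence $1-\beta$ is
$$\alpha\asymp\frac{\log(1/\beta)}{\kappa^2}\Big(1+\frac d\rho\Big)\Big(1+\frac{\min(K,d)}q\Big).$$

**(C) Windows are suboptimal:** If only intervals are fitted and $q\le K/80$, then (A) and (B) hold with $D(\infty)$ in place of $D(n)$ and $D(K)$. The resulting loss in localization, of order $d/K$ when $d\ge K$, is unbounded.

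### 1.1 Related Work

With unlimited computation, optimal rates are given by Verzelen et al. (2023) in one dimension. High-dimensional detection thresholds are given by Liu et al. (2021) and Pilliat et al. (2023). The quantity $\iota$ is familiar from Gaussian clustering (Ndaoud, 2022). Our contribution is the dependence on $q$.

Methods that save fits include two-step searches (Kaul et al., 2019; Londschien et al., 2023), Reliever (Qian et al., 2023), and optimistic search (Kovács et al., 2020). The last is the closest work. Its authors leave open whether, with multiple changes, there is a trade-off between the number of gain evaluations and statistical performance. A gain evaluation takes two interval fits, so our lower bounds establish such a trade-off for a multivariate mean. We know of no earlier matching bounds of this kind.

Several tools are borrowed. Summing divergences over alternatives comes from adaptive sensing (Arias-Castro et al., 2013; Castro, 2014). Conditioning a Gaussian matrix on adaptive products is standard in matrix-vector query bounds (Simchowitz et al., 2018; Amsel et al., 2024). Our random signs resemble the diagonal estimator of Bekas et al. (2007). We split the data by adding noise (see Leiner et al., 2023) and reuse a test set in the manner of Blum and Hardt (2015).

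### 1.2 Background

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We use five standard facts.

**(F1)** $\Pr[\chi_d^2/d\notin[\frac12,2]]\le2e^{-d/12}$ and $\Pr[\chi^2_d>2d+x]\le e^{-x/4}$.

**(F2)** If $P$ projects onto a uniformly random $p$-dimensional subspace of $\mathbb R^d$, then $\Pr[\|Pa\|^2<\frac p{2d}\|a\|^2]\le e^{-p/12}$ (Dasgupta and Gupta, 2003).

**(F3)** An $N\times d$ standard Gaussian matrix $X$ has $\mathbb E\|X\|^2\le(\sqrt N+\sqrt d)^2+1$. This combines $\mathbb E\|X\|\le\sqrt N+\sqrt d$ (Davidson and Szarek, 2001) with the Gaussian Poincaré inequality.

**(F4)** If $P(\mathcal E)\ge\frac12$ and $P'(\mathcal E)\le\delta\le\frac12$, data processing gives
$$\mathrm{KL}(P\|P')\ge\ell(\delta):=\tfrac12\log\tfrac1{4\delta(1-\delta)}.$$
Here $\ell(1/3)>1/20$, and $\ell(2\beta)\ge\frac14\log(1/\beta)$ for $\beta\le1/100$.

**(F5)** If $\|S^{-1}-I\|\le\frac12$, then
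$$\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(m,S)\big)\le\tfrac12\|S^{-1}-I\|_F^2+\tfrac12m^\top S^{-1}m.$$

## 2 PROBLEM FORMULATION

Let $Y_t\sim P_{\theta_t}=\mathcal N(\theta_t,I_d)$ be independent for $t=1,\dots,T$, and let $Y$ be the $T\times d$ data matrix. After taking residuals, this covers a Gaussian VAR model with known coefficients, known covariance and a changing intercept.

The change points $\tau_1<\dots<\tau_k$ are the times with $\theta_\tau\ne\theta_{\tau+1}$. They divide the series into epochs. The class $\Theta$ consists of all signals with $k\le K$, all epoch lengths at least $\Delta$, and all jump norms in $[\kappa,\Gamma\kappa]$. Throughout,
$$4\le K<n,\qquad 0<\kappa\le1,\qquad\Gamma\ge4,\qquad0<\beta\le\tfrac1{100},\qquad L=\log(\Gamma n/\beta).$$

A *$q$-call procedure* knows these parameters and may randomize and compute without limit. It reaches $Y$ through at most $q$ adaptive calls of two types.

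- $\mathrm{Fit}(A)$ takes any nonempty set $A$ of times and returns the maximum likelihood estimate $\bar Y_A$.
- $\mathrm{Scan}(\phi,\phi')$ takes any two parameters and returns $\log\frac{P_\phi(Y_t)}{P_{\phi'}(Y_t)}$ for all $t$.

Thus a fit reveals a product $Y^\top w$, and a scan is equivalent to a product $Yv$. Only likelihood ratios are available, so the norms $\|Y_t\|$ are not supplied. A *window procedure* is one that fits only intervals.

A procedure outputs a count $\hat k$ and ordered estimates $\hat\tau_j$. It is *$(\alpha,\beta)$-accurate* if, for every $\theta\in\Theta$, we have $\Pr[\hat k\ne k]\le\beta$ and
$$\Pr\big[\hat k\ne k\ \text{ or }\ |\hat\tau_j-\tau_j|>\alpha\big]\le\beta\qquad\text{for each }j\le k.$$

**Problem 1.** *Find the smallest $\alpha$ for which an $(\alpha,\beta)$-accurate $q$-call procedure exists.*

## 3 ESTIMATING A SINGLE CHANGE POINT

We begin with a Gaussian counterpart of Theorem 1 of Wu et al. (2024). The argument is standard.

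**Lemma 1.** *Let $y_t$ be independent unit-variance Gaussians on five consecutive blocks of length $h$. Suppose their mean changes once, by an amount of magnitude $\gamma$, at a time $\tau$ in the union $J$ of the middle three blocks. Let $m_-,m_+$ be the averages on the first and last blocks, and put $\bar m=(m_-+m_+)/2$. Let $\hat\tau$ maximize, over $s\in J$, the frozen log-likelihood ratio $\sum_{t\in J,\,t\le s}(m_+-m_-)(\bar m-y_t)$. Then*
$$\Pr[|\hat\tau-\tau|>\alpha]\le4e^{-h\gamma^2/32}+2e^{-\alpha\gamma^2/32}.$$

*Proof.* Assume that the mean increases. Except with probability $4e^{-h\gamma^2/32}$, both averages are within $\gamma/4$ of their expectations. Condition on such values. Then $m_+>m_-$, and $\bar m-y_t$ has mean at least $\gamma/4$ for $t\le\tau$ and at most $-\gamma/4$ afterwards.

An error of $s>\alpha$ on a given side forces a standard Gaussian random walk to satisfy $G_s\ge s\gamma/4$. The martingale $\exp(\gamma G_s/4-s\gamma^2/32)$ then exceeds $e^{\alpha\gamma^2/32}$. Ville's inequality on each side finishes the proof. □

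It is therefore enough to scan, for each change, one direction that is well correlated with its jump. This leaves two questions.

- **Can one direction serve many changes at once?**
- **How much information must each change lose by sharing?**

## 4 CHANGE POINT SEARCH WITH MIXTURE FITS

We first create five independent copies of the series. Draw independent standard Gaussian matrices $Z^{(1)},\dots,Z^{(5)}$, with average $\bar Z$, and set
$$Y^{(l)}=Y/\sqrt5+Z^{(l)}-\bar Z.$$
Corresponding entries of copies $l$ and $l'$ have covariance $\frac15+\mathbb 1_{l=l'}-\frac15$. So the copies are independent, with mean $\theta/\sqrt5$ and unit noise. One call on $Y$ yields the same product for every copy.

Put $h=\lfloor\Delta/8\rfloor$, $B_i=((i-1)h,ih]$ and $r=h\kappa^2/10$. Our main algorithm uses a subroutine, described next, that *certifies* pairs of blocks with different means and attaches a direction to each.

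**Algorithm 1: Main algorithm**

1. Split the pairs $(B_{i-1},B_{i+1})$ into three families according to $i\bmod3$. Run Algorithm 2 on each family, using copies 1 and 2.
2. Cluster the certified indices by linking those that differ by at most 2. Let $\hat k$ be the number of clusters, and pick one index $i$ from each.
3. Run Algorithm 2 on the resulting pairs $(B_{i-2},B_{i+2})$, using copies 3 and 4, to obtain directions $u_i$.
4. For each picked $i$, apply Lemma 1 to $\langle Y^{(5)}_t,u_i\rangle$ on $B_{i-2},\dots,B_{i+2}$.

If $\hat k>K$ or a step is undefined, the algorithm stops with an arbitrary output.

### 4.1 Certifying Directions

An *item* is a pair $(B_i^-,B_i^+)$ of blocks. The subroutine receives at most $N$ items whose blocks are all disjoint. On its two copies, the contrast $\sqrt{h/2}\,(\bar Y_{B_i^+}-\bar Y_{B_i^-})$ equals
$$x_i=a_i+z_i\qquad\text{and}\qquad x_i'=a_i+z_i',$$
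where all the $z_i,z_i'$ are independent standard Gaussian vectors. We require $\|a_i\|^2\le\Gamma^2r$, and call item $i$ *strong* if $\|a_i\|^2\ge r$.

To *test* item $i$ with a unit vector $u$ is to certify it, with $u_i=u$, if $|\langle x_i',u\rangle|\ge2\lambda$. The threshold $\lambda$ is set below.

A *round* on a group of items proceeds as follows. Let $U$ be the uncertified members. Draw fresh uniform signs $\sigma_i$, form $v=\sum_{i\in U}\sigma_ix_i$, and test every $i\in U$ with $u=v/\|v\|$. The vector $v$ is proportional to the difference between the models fitted to
$$\bigcup_{i\in U}B_i^{\sigma_i}\qquad\text{and}\qquad\bigcup_{i\in U}B_i^{-\sigma_i}.$$
A round therefore costs two fits and one scan. Both fitted sets deliberately mix many epochs.

**Algorithm 2: Certification.** Let $C_2$ be a large absolute constant. There are three modes, each with a loss factor $H$.

- **(a) Projection**, $H=D(\infty)$. Scan a basis of a uniformly random subspace of dimension $p=\min(d,\lfloor q/4\rfloor)$, with projector $P$. Test each item with $Px_i/\|Px_i\|$.
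- **(b) Fixed groups**, $H=1+NL/q$. Put $R=\lceil C_2L\rceil$ and $g=\lceil24RN/q\rceil$. Split the items into at most $\lceil N/g\rceil$ groups of size at most $g$. Run $R$ rounds on each.
- **(c) Regrouping**, $H=1+N(\log\Gamma)/q$. Put $g=\lceil24C_2N(\log\Gamma)/q\rceil$. Take $g$ uncertified items, or all of them if fewer remain, and run rounds until at least half of them are certified. Repeat, allowing $R'=\lceil C_2(N/g+L)\log\Gamma\rceil$ rounds in total.

**Lemma 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $N\le11n$, $q\ge C_1L\log\Gamma$, and*
$$\lambda^2:=\frac{c_1r^2}{H(r+d)}\ge C_1L.$$
*In mode (c), suppose also that all items are strong. Then Algorithm 2 makes at most $q/4$ calls. With probability at least $1-\beta/10$, it certifies every strong item, and every certified item satisfies $|\langle a_i,u_i\rangle|\ge\lambda$.*

*Proof.* See Section 7.1. □

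### 4.2 Accuracy of the Search

Step 1 of Algorithm 1 takes $N=11n$ and whichever of modes (a) and (b) has the smaller $H$. Step 3 takes $N=K$ and chooses between (a) and (c) in the same way.

**Theorem 1 (Upper bound).** *There are absolute constants $C_0,C$ such that, if*
$$q\ge C_0L\log\Gamma\qquad\text{and}\qquad\Delta\iota\ge C_0L^2D(n),\tag{1}$$
*then Algorithm 1 makes at most $q$ calls and is $(\alpha,\beta)$-accurate with*
$$\alpha=C(\log\Gamma)\,\frac{D(K)\log(1/\beta)}{\iota}.$$
*If (1) holds with $D(\infty)$ in place of $D(n)$, then using only mode (a), which makes no fits, gives $\alpha=CD(\infty)\log(1/\beta)/\iota$.*

*Proof.* See Section 7.2. □

## 5 LOWER BOUNDS

In the next two theorems, $c>0$ is an absolute constant.

**Theorem 2 (Counting).** *Let $q\ge1$ and $\Delta\iota\le cD(n)$. Then every $q$-call procedure has $\Pr[\hat k\ne k]>1/4$ for some $\theta\in\Theta$. For window procedures with $q\le n/80$, the same holds whenever $\Delta\iota\le cD(\infty)$.*

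**Theorem 3 (Localization).** *Let $q\ge12L$ and $\Delta\iota\ge12LD(K)$. Then every $(\alpha,\beta)$-accurate $q$-call procedure has*
$$\alpha\ge c\,\frac{D(K)\log(1/\beta)}\iota .$$
*For window procedures with $q\le K/80$, the statement holds with $D(\infty)$ in place of $D(K)$ in both the hypothesis and the conclusion.*

*Proof.* See Sections 7.3–7.5. □

Condition (1) implies the hypotheses of Theorem 3. For fixed $\Gamma$, Theorems 1 and 3 therefore solve Problem 1 up to a constant factor whenever (1) holds.

**Comparison with Existing Methods:** On our model class, the algorithm of Wu et al. (2024) with $m$ windows can be simulated by a window procedure with $O(m)$ calls per window size. Its clusters consist of at most $m$ intervals in total, and a pooled fit is a weighted average of interval fits. Its divergences depend only on fitted parameters. Its code-length comparisons need one scan per model against a fixed reference. Searches based on CUSUM evaluations, including optimistic search, are also window procedures.

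Under the window hypotheses of Theorems 1 and 3, none of these methods beats random scanning with no fits by more than a constant factor. Table 1 illustrates the gaps.

Table 1: Optimal orders for $K=n-1$, $d=n^2$, $\kappa=1$ and fixed $\Gamma,\beta$, as $n\to\infty$.

| Access to the data | $\Delta$ needed for counting, up to logarithms | Error $\alpha$ when $\Delta=n^2$ |
|---|---|---|
| Unlimited calls | $n$ | $1$ |
| $\sqrt n$ calls, arbitrary subsets | $n^{5/4}$ | $n^{1/2}$ |
| $\sqrt n$ calls, windows only | $n^{7/4}$ | $n^{3/2}$ |

## 6 CONCLUSION

For Gaussian mean changes of comparable size, under condition (1), matching the accuracy of unlimited computation takes of order $\min(K,d)$ calls. With fewer calls, the optimal error grows in inverse proportion to the budget. When $d\gg K\gg q$, attaining it requires fits on non-contiguous sets.

Our bounds count oracle calls and are not bounds on running time. They do not cover richer oracles, such as those that also fit covariances. The logarithmic factors in the detection threshold and the exact dependence on $\Gamma$ remain open.

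## 7 MISSING PROOFS

### 7.1 Proof of Lemma 2

We choose $C_2$ large, then $c_1$ small, then $C_1$ large. We repeatedly use that $x^2/(x+d)$ is increasing in $x\ge0$.

**Budget.** The three modes use at most $p$, $3R(N/g+1)$ and $3R'$ calls, respectively. Each is at most $q/4$, by the choice of $g$ and because $q\ge C_1L\log\Gamma$. These caps hold for all data.

**Test noise.** Call a test of item $i$ with direction $u$ *faulty* if $|\langle z_i',u\rangle|>\lambda$. Consider a modified run in which item $i$ is never certified. Its directions are independent of $z_i'$. They agree with those of the actual run up to and including the last actual test of $i$.

There are $O(nL^2)$ rounds in any run. Hence some test is faulty with probability at most $O(n^2L^2)e^{-\lambda^2/2}\le\beta/40$.

Suppose no test is faulty. Then every certified item has $|\langle a_i,u_i\rangle|\ge\lambda$. Moreover, an item is certified whenever it is *hit*, meaning that it is tested with a direction satisfying $|\langle a_i,u\rangle|\ge3\lambda$. It remains to show that all strong items are certified.

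**Mode (a).** Put $r'=pr/(2d)$. Since $d/p\le8H$, we have $r'\ge r/(16H)\ge\lambda^2\ge C_1L$. Also, either $p=d$ or $p\ge C_1L/8$. By (F1), (F2) and the Gaussian tail bound, with probability at least $1-\beta/40$ every strong item satisfies
$$A_i:=\|Pa_i\|^2\ge r',\qquad\langle Pa_i,z_i\rangle\ge-A_i/2,\qquad\|Pz_i\|^2\le2p+r'.$$
Then $\langle a_i,Px_i\rangle\ge A_i/2$ and $\|Px_i\|^2\le4(A_i+p)$. The tested direction $u$ therefore satisfies
$$\langle a_i,u\rangle^2\ge\frac{r'^2}{16(r'+p)}=\frac{pr^2}{32d(r+2d)}\ge\frac{r^2}{512H(r+d)}\ge9\lambda^2.$$
So every strong item is hit.

**One round in modes (b) and (c).** We have $r\ge\lambda^2\ge C_1L$. So with probability at least $1-\beta/40$, all items satisfy $\|z_i\|^2\le2d+r$, and all strong items satisfy $\langle a_i,x_i\rangle\ge\|a_i\|^2/2$. Condition on both copies, assuming this event, and on all earlier rounds. Only the fresh signs are then random.

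Let $Q$ be the sum of $\|a_i\|^2$ over the strong items of $U$, and put $\bar r=\max(r,Q/g)$. Call a strong item *heavy* if $\|a_i\|^2\ge\bar r/2$. Heavy items carry at least half of $Q$. Indeed, if $\bar r=r$ then all strong items are heavy, and otherwise the other strong items carry at most $g\bar r/2=Q/2$.

Averaging over the signs gives
$$\mathbb E\|v\|^2=\sum_{i\in U}\|x_i\|^2\le2(Q+gr)+g(4d+2r)\le6g(\bar r+d).$$
Thus $\|v\|^2\le24g(\bar r+d)$ with probability at least $3/4$.

For a heavy item, $\sigma_i\langle a_i,v\rangle$ equals $\langle a_i,x_i\rangle$ plus a symmetric random variable. It is therefore at least $\bar r/4$ with probability at least $1/2$. With probability at least $1/4$ both events hold, and then
$$\langle a_i,u\rangle^2\ge\frac{\bar r^2}{384g(\bar r+d)}\ge\frac{r^2}{384g(r+d)}\ge9\lambda^2,$$
where the last step uses $g\le48C_2H$.

The items hit therefore carry an expected fraction at least $1/8$ of $Q$. Call the round *productive* if they carry at least $1/16$ of $Q$. This has conditional probability at least $1/15$. Rounds with $Q=0$, and rounds left unused because no item remains, count as productive.

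By binomial domination and Chernoff's bound, any $s$ prescribed rounds contain at least $s/30$ productive ones, except with probability $e^{-s/120}$. In the absence of faulty tests, each productive round multiplies $Q$ by at most $15/16$.

**Mode (b).** Initially $Q\le N\Gamma^2r$, and $Q<r$ implies $Q=0$. So $\lceil16\log(2N\Gamma^2)\rceil\le R/30$ productive rounds certify all strong items of a group. Every group has this many except with probability $Ne^{-R/120}\le\beta/40$.

**Mode (c).** For a group $G$, initially $Q\le|G|\Gamma^2r$. After $\lceil16\log(2\Gamma^2)\rceil$ productive rounds, $Q\le|G|r/2$. All items are strong, so at least half of $G$ is then certified.

At most $2N/g$ full groups and $1+\log_2N$ smaller groups are needed. Hence $R'/30$ productive rounds suffice. They occur except with probability $e^{-R'/120}\le\beta/40$.

In every mode the failure probabilities sum to less than $\beta/10$. □

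### 7.2 Proof of Theorem 1

Since $\Delta\ge\rho\ge\Delta\iota\ge C_0$, we have $h\ge\Delta/16$ and $\rho/160\le r\le\rho$. Consequently
$$\frac{r^2}{r+d}\ge\frac{\Delta\iota}{160^2}.$$
Each family in Step 1 has disjoint blocks and at most $T/(3h)\le11n$ items. An item spans at most one change, so $\|a_i\|^2\le\Gamma^2r$.

The chosen modes have $H\le11LD(n)$ in Step 1, and $H\le D(K)\log\Gamma\le LD(n)$ in Step 3. By (1), the numerical hypotheses of Lemma 2 hold in all four runs. These runs use at most $q$ calls. Step 4 needs no further call, because each $u_i$ lies in the span of directions already scanned.

Suppose that the three runs of Step 1 succeed. For a change point $\tau$, define $i(\tau)$ by $\tau\in B_{i(\tau)}$. Item $i(\tau)$ is strong, so it is certified. Conversely, a certified item has $a_i\ne0$, so $|i-i(\tau)|\le1$ for some $\tau$. The indices $i(\tau)$ of distinct changes differ by at least 8. Thus the clusters correspond exactly to the changes, and the picked indices differ by at least 6.

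For each picked $i$, the change lies in $B_{i-1}\cup B_i\cup B_{i+1}$. The blocks $B_{i-2}$ and $B_{i+2}$ lie in its two adjacent epochs. Hence the items of Step 3 are strong and have disjoint blocks. They were chosen independently of copies 3 and 4, so Lemma 2 applies conditionally.

If Step 3 succeeds, each projected jump on copy 5 has a magnitude $\gamma$ with $h\gamma^2/2\ge\lambda^2$. Therefore
$$h\gamma^2\ge2C_1L\qquad\text{and}\qquad\gamma^2\ge c'\iota/H$$
for an absolute $c'>0$, where $H$ is the loss factor of Step 3. Copy 5 is independent of the blocks and directions selected. Lemma 1 with $\alpha=CH\log(1/\beta)/\iota$ then gives failure probability at most $\beta/10+\beta/2$ for each change.

Adding $4\beta/10$ for the four runs proves the first claim. For the second, take $H=D(\infty)$ throughout. □

### 7.3 Technical Lemmas for the Lower Bounds

We allow arbitrary *left queries* $Y^\top w$ and *right queries* $Yv$. The transcript of a procedure consists of its internal randomness, its queries and their answers.

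Let $F_1,\dots,F_M$ be symmetric $T\times T$ matrices of rank at most 2, with mutually orthogonal ranges and $\|F_j\|\le\varepsilon\le\frac12$. Under $\mathbb P_0$, the $d$ columns of $Y$ are independent $\mathcal N(0,I)$. Under $\mathbb P_j$, they are independent $\mathcal N(0,(I+F_j)^{-1})$. A left query $w$ *touches* $j$ if $F_jw\ne0$.

By (F5), the full data satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\varepsilon^2d$. The next lemma bounds how much of this a procedure can collect for all $j$ at once.

**Lemma 3.** *Consider any procedure that makes at most $q$ adaptive queries.*

*(i) For some $j$, its transcript satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le29\varepsilon^2d/D(M)$.*

*(ii) For every $j$, its transcript stopped just before the first query touching $j$ satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\varepsilon^2d/D(\infty)$.*

*Proof.* **Reduction.** Split each column of $Y$ into its component in the sum of the ranges of the $F_j$ and the orthogonal component. The two are independent, and the second has the same law under every hypothesis. Give the second to the procedure as internal randomness. What remains is a matrix $X$ with at most $2M$ rows, and each query on $Y$ reduces to one query on $X$. We keep the name $F_j$ for the restricted matrices. Then
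$$\sum_jF_j^2\preceq\varepsilon^2I,\qquad\mathbb E_0\|X\|^2\le4M+3d,\tag{2}$$
the second inequality by (F3). By Gram–Schmidt, we may assume that each query is a unit vector orthogonal to all earlier queries of its type.

**Conditional law.** At a given stage, let $\Pi$ project onto the span of the earlier left queries. Let $W_\perp$ and $V_\perp$ be orthonormal bases of the complements of the earlier left and right queries. The transcript determines all of $X$ except the block $W_\perp^\top XV_\perp$.

Each query is fixed given the preceding transcript. By induction, the conditional law of this block is therefore given by ordinary Gaussian conditioning on the revealed products. Write $F=F_j$. Under $\mathbb P_j$, the block has independent columns, with common covariance and mean matrix
$$S=(I+W_\perp^\top FW_\perp)^{-1}\qquad\text{and}\qquad-SW_\perp^\top F\,\Pi XV_\perp .$$
Under $\mathbb P_0$ it is standard Gaussian. The eigenvalues of $S$ lie in $[\frac23,2]$.

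**A right query $v$.** The new information is $W_\perp^\top Xv$. By (F5), its conditional divergence is at most
$$\tfrac12\|F\|_F^2+\tfrac12\|S\|\,\|F\Pi Xv\|^2\le\varepsilon^2+\|F\Pi Xv\|^2.\tag{3}$$

**A left query $w=W_\perp\tilde w$.** The new information is $V_\perp^\top X^\top w$. It has at most $d$ independent coordinates, each of variance $s=\tilde w^\top S\tilde w\in[\frac23,2]$.

The identity $S-I=-SW_\perp^\top FW_\perp$ gives $\|(S-I)\tilde w\|\le2\|Fw\|$. It follows that
$$|s^{-1}-1|\le3\|Fw\|,\qquad\|FW_\perp S\tilde w\|\le\|Fw\|+2\varepsilon\|Fw\|\le2\|Fw\|.$$
So the conditional mean has norm at most $2\|X\|\|Fw\|$. By (F5), the conditional divergence is at most
$$\big(\tfrac92d+3\|X\|^2\big)\|Fw\|^2.\tag{4}$$

**Summation.** The chain rule averages (3) and (4) under $\mathbb P_0$ for every $j$, so we may sum over $j$ inside the expectation. By (2), a right query contributes at most $\varepsilon^2(5M+3d)$ to this sum. A left query contributes at most $\varepsilon^2(12M+13.5d)$.

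Combining this with the full-data bound, some $j$ has divergence at most
$$\varepsilon^2\min\Big\{d,\frac{14q(M+d)}M\Big\}\le\varepsilon^2d\,\min\Big\{1,\frac{28q}{\min(M,d)}\Big\}\le\frac{29\varepsilon^2d}{D(M)}.$$
This proves (i).

Before $j$ is touched, $F_j\Pi=0$ and $F_jw=0$. Thus (4) vanishes and (3) is at most $\varepsilon^2$. There are at most $\min(q,d)\le2d/D(\infty)$ orthogonal right queries, which proves (ii). □

**Lemma 4.** *Suppose that for each $j$ the output determines an event $\mathcal E_j$ with $\mathbb P_0(\mathcal E_j)\ge\frac34$ and $\mathbb P_j(\mathcal E_j)\le\delta\le\frac12$. Then*
$$\ell(\delta)\le29\varepsilon^2d/D(M).$$
*If each left query touches at most two indices and $q\le M/10$, then $D(M)$ may be replaced by $D(\infty)$.*

*Proof.* The first claim follows from Lemma 3(i) and (F4).

For the second, some $j$ is touched with $\mathbb P_0$-probability at most $2q/M\le1/5$. The event that $\mathcal E_j$ occurs and $j$ is never touched is determined by the stopped transcript. It has probability at least $1/2$ under $\mathbb P_0$ and at most $\delta$ under $\mathbb P_j$. Apply Lemma 3(ii) and (F4). □

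**The hard signals.** Suppose $4M+1\le n$. Divide the first $4M\Delta$ times into $M$ slots of length $4\Delta$. Let $\psi_j\in\mathbb R^T$ equal $+1$ on the second quarter of slot $j$, $-1$ on its third quarter, and $0$ elsewhere. For an integer $1\le b\le\Delta$, let $\psi_j'$ be $\psi_j$ shifted right by $b$. Both vectors are supported in slot $j$, and
$$\|\psi_j\|^2=2\Delta,\qquad\|\psi_j'-\psi_j\|^2=6b.$$
Both also sum to zero. Hence *the indicator of an interval is orthogonal to $\psi_j$ and $\psi_j'$ for all but at most two $j$*.

Draw independent amplitudes $\zeta_j\sim\mathcal N(0,\nu I_d)$, with $\nu=2\kappa^2/d$. The signals $\psi_j\zeta_j^\top$ and $\psi_j'\zeta_j^\top$ have jumps of norms $\|\zeta_j\|$, $2\|\zeta_j\|$ and $\|\zeta_j\|$. By (F1), these lie in $[\kappa,4\kappa]$ except with probability $2e^{-d/12}$. Placing at most one such signal in each slot leaves every epoch with length at least $\Delta$.

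### 7.4 Proof of Theorem 2

Let $D^\circ=D(n)$ in the general case and $D^\circ=D(\infty)$ in the window case. Suppose that the procedure miscounts with probability at most $1/4$ throughout $\Theta$.

The hypothesis gives $\rho^2/(\rho+d)=\Delta\iota\le cD^\circ\le2cd$. For small $c$ this forces $\rho\le d/8$, and hence
$$\rho^2/d\le2cD^\circ.\tag{5}$$

If $d<48$, then (5) gives $\rho\le96\sqrt c$. Compare the zero signal with $\psi_1\zeta^\top$, for a fixed $\zeta$ of norm $\kappa$. Their full-data divergence is $\rho$, whereas (F4) requires it to exceed $1/20$. This is a contradiction for small $c$.

If $d\ge48$, take $M=\lfloor(n-1)/4\rfloor\ge n/8$. Let $\mathbb P_0$ have the zero signal, and let $\mathbb P_j$ have the random signal $\psi_j\zeta_j^\top$. Under $\mathbb P_j$ the columns are independent with covariance $I+\nu\psi_j\psi_j^\top$. Thus $F_j$ is a multiple of $\psi_j\psi_j^\top$, and we may take $\varepsilon=4\rho/d\le\frac12$.

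The event $\{\hat k=0\}$ has probability at least $3/4$ under $\mathbb P_0$. Under $\mathbb P_j$ it has probability at most $1/4+2e^{-4}<1/3$. In the window case, each fit touches at most two indices and $q\le M/10$. Using $D(M)\ge D(n)/8$, Lemma 4 and (5) give, in both cases,
$$\frac1{20}<\frac{8\cdot29\cdot16\,\rho^2}{dD^\circ}\le7424\,c.$$
This fails for small $c$. □

### 7.5 Proof of Theorem 3

Let $D^\circ=D(K)$ in the general case and $D^\circ=D(\infty)$ in the window case. Put
$$\alpha^\circ=D^\circ\log(1/\beta)/\iota,\qquad b=\lfloor2\alpha\rfloor+1.$$
The hypotheses give $\alpha^\circ\le\Delta$ and $\Delta\ge\rho\ge12L$. We show that $b\ge3$ and $b\ge c_2\alpha^\circ$ for an absolute $c_2>0$. This suffices, because $b\ge3$ implies $\alpha\ge1$ and hence $b\le3\alpha$. Both claims hold if $b>\Delta$, so assume $b\le\Delta$.

**Two points.** Compare signals with a single jump of norm $\kappa$, placed at $\Delta$ or at $\Delta+b$. Since $b>2\alpha$, an accurate procedure distinguishes them. Their divergence is $b\kappa^2/2$, so (F4) gives
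$$b\kappa^2\ge\tfrac12\log(1/\beta).$$
As $\kappa\le1$ and $\beta\le1/100$, this yields $b\ge3$.

If $d\le12L$, then $d\le q$ and $d\le\rho$. Hence $D^\circ\le2$ and $\iota\ge\kappa^2/2$, so $\alpha^\circ\le8b$ and we are done.

**Many changes.** Now let $d>12L$, and suppose for a contradiction that $b<c_2\alpha^\circ$. Since $D^\circ\le1+d/q$,
$$b\iota/d\le c_2(L/d+L/q)\le c_2.\tag{6}$$

Take $M=\lfloor K/4\rfloor\ge K/8$. Let $\mathbb P_0$ have the random signal $\sum_i\psi_i\zeta_i^\top$. Obtain $\mathbb P_j$ by replacing $\psi_j$ with $\psi_j'$. Each of these signals lies in $\Theta$ except with probability $2Me^{-d/12}\le\beta$.

Let $\mathcal E_j$ be the event that $\hat k=3M$ and $\hat\tau_{3j-2}$ is within $\alpha$ of the first change point of $\psi_j$. Accuracy and $b>2\alpha$ give
$$\mathbb P_0(\mathcal E_j)\ge1-2\beta,\qquad\mathbb P_j(\mathcal E_j)\le2\beta.$$

**Whitening.** Under $\mathbb P_0$ the columns are independent with covariance $\Sigma=I+\nu\sum_i\psi_i\psi_i^\top$. Replace $Y$ by $\Sigma^{-1/2}Y$. A left query $w$ becomes the left query $\Sigma^{1/2}w$, and the answer to a right query changes by a known invertible map.

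The column covariance is now $I$ under $\mathbb P_0$ and $I+E_j$ under $\mathbb P_j$, where
$$E_j=e_jf_j^\top+f_je_j^\top+f_jf_j^\top,\qquad e_j=\sqrt\nu\,\Sigma^{-1/2}\psi_j,\qquad f_j=\sqrt\nu\,\Sigma^{-1/2}(\psi_j'-\psi_j).$$
The matrix $\Sigma$ is block diagonal over the slots. So the $E_j$ have rank at most 2 and mutually orthogonal ranges. The matrix $F_j=(I+E_j)^{-1}-I$ has the same range as $E_j$. If $w$ is orthogonal to $\psi_j$ and $\psi_j'$, then $\Sigma^{1/2}w$ is orthogonal to $e_j$ and $f_j$. Hence an interval fit still touches at most two indices.

**Size of the perturbation.** Put $\pi=\rho/(\rho+d)$ and $y=12b\kappa^2/d$, so that $\pi y=12b\iota/d$. Then
$$\|e_j\|^2=\frac{4\rho}{d+4\rho}\le4\pi,\qquad\|f_j\|^2\le y.$$
We also have $y\le24\pi$. If $\rho\le d$, this follows from $b\le\Delta$. If $\rho>d$, then $\pi>\frac12$, and (6) gives $y\le24c_2\le24\pi$. Therefore
$$\|E_j\|\le4\sqrt{\pi y}+y\le9\sqrt{\pi y}.$$

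Set $\varepsilon^2=4000\,b\iota/d$. By (6), for small $c_2$ we have $\|E_j\|\le\varepsilon/2\le\frac14$, and so $\|F_j\|\le\varepsilon\le\frac12$.

**Conclusion.** We have $D(M)\ge D(K)/8$, and in the window case $q\le M/10$. Lemma 4 and (F4) give, in both cases,
$$\tfrac14\log(1/\beta)\le\frac{8\cdot29\cdot4000\,b\iota}{D^\circ}<10^6c_2\log(1/\beta).$$
This is false for $c_2=10^{-7}$, which completes the proof. □
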